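# A Lower Bound for Newton Interior Point Algorithms near a Strictly Complementary Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The damped and perturbed Newton method studied by Zhang, Tapia and Potra is well defined for every linear complementarity problem with a $P_0$ matrix. We show that strict complementarity and a perfectly centered start do not give fast local convergence on this class. For each $n\ge 11$ we construct one such problem of order $n$ whose central path ends at a strictly complementary solution. From the central point with small parameter $\theta$, reducing the gap below $\theta^2/4$ takes at least $c_n\theta^{-(n-10)/7}$ iterations. This holds for all step-lengths in $(0,1]$ that preserve positivity and all barrier parameters in $[0,2\theta]$. Conversely, on any $P_0$ problem with a bounded central path, $O(\varepsilon^{-n})$ iterations from a central point give gap $\varepsilon$. If the path ends at a strictly complementary solution, there are also special starting points and parameters that give Q-quadratic convergence.

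**Keywords:** Interior point algorithms, Linear complementarity problems, $P_0$ matrices, Newton's method, Lower bounds, Twisted cubic.

## 1 Introduction

Let $M,N\in\mathbf R^{n\times n}$ and $h\in\mathbf R^n$. We are concerned with the problem

$$F(x,y)=\begin{pmatrix}Mx+Ny-h\\ XYe\end{pmatrix}=0,\qquad (x,y)\ge0, \tag{1.1}$$

in which $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$ and $e=(1,\dots,1)^T$. The case $N=-I$ is the linear complementarity problem (LCP). A positive pair satisfying the linear equations is *strictly feasible*, and its *gap* is $x^Ty$. A solution is *strictly complementary* if $x+y>0$. The *central path* consists of the strictly feasible pairs $(x(\theta),y(\theta))$ with $XYe=\theta e$.

Zhang, Tapia and Potra [16] observed that Newton's equations for (1.1) are uniquely solvable at every positive pair under the condition

$$N-MD\ \text{ is nonsingular for all positive diagonal } D. \tag{P}$$

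For an LCP, (P) says that $M$ is a $P_0$ matrix, i.e., its principal minors are nonnegative [8]. Their main theorem gives Q-superlinear convergence of $F(x_k,y_k)$ when the iterates converge to a strictly complementary solution and three further assumptions hold. It requires neither monotonicity nor a nonsingular Jacobian at the solution. Their applications, however, are all monotone problems.

We ask how much fast convergence is available on the whole class (P). Our answer has three parts.

1. On one fixed LCP with a strictly complementary limit point, passing from the central point with parameter $\theta$ to gap $\theta^2/4$ requires $\Omega(\theta^{-(n-10)/7})$ iterations. The bound applies to every choice of parameters that keeps the barrier parameter at most $2\theta$ (Theorem 3.1). Thus the delay becomes arbitrarily long as the start approaches the solution.
2. Under (P), if the central path exists and is bounded, then $O(\varepsilon^{-n})$ iterations from any central point suffice to reach gap $\varepsilon$ (Theorem 4.1). An exponent linear in $n$ is therefore of the correct order.
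3. If, in addition, the path ends at a strictly complementary solution, then all the assumptions of [16] can be met from specially chosen starting points (Theorem 4.2).

Subscripts on vectors count iterations, and $[v]_i$ is component $i$ of $v$. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ may depend on the problem.

Section 2 states the algorithm and the example. Section 3 discusses earlier work and proves the lower bound. Section 4 contains the two positive results, and Section 5 records the limits of what is proved.

## 2 Algorithm

For strictly feasible iterates, the framework of [16] is the following.

**Algorithm 1** *Start from a strictly feasible $(x_0,y_0)$. At iteration $k$:*

(1) *Select $\sigma_k\in[0,1)$ and $\tau_k\in(0,1)$, and let $\mu_k=\sigma_kx_k^Ty_k/n$.*

(2) *Find $(\Delta x_k,\Delta y_k)$ from*
$$M\Delta x_k+N\Delta y_k=0,\qquad Y_k\Delta x_k+X_k\Delta y_k=\mu_ke-X_kY_ke. \tag{2.1}$$

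(3) *Let $\alpha_k$ be the largest $\alpha\le1$ with $(x_k,y_k)+\alpha(\Delta x_k,\Delta y_k)\ge(1-\tau_k)(x_k,y_k)$.*

(4) *Put $(x_{k+1},y_{k+1})=(x_k,y_k)+\alpha_k(\Delta x_k,\Delta y_k)$.*

The lower bound covers a wider class. A *Newton sequence* is any strictly feasible sequence satisfying Steps (2) and (4) for some barrier parameters $\mu_k\ge0$ and step-lengths $\alpha_k\in(0,1]$. No neighborhood of the central path is imposed, pure centering steps are allowed, and the parameters may be chosen with complete knowledge of the problem.

Theorem 3.1 of [16] assumes that the iterates converge and that

(i) the limit is strictly complementary;

(ii) $\eta_k=(x_k^Ty_k/n)/\min_i[X_kY_ke]_i$ is bounded;

(iii) $\tau_k\to1$ and $\sigma_k\to0$;

(iv) for some $\rho\in[0,1)$ and all large $k$, the inequality
$$\Delta x^T\Delta y\ge-\tfrac{\rho}{2}\left(\Delta x^TD^{-1}\Delta x+\Delta y^TD\Delta y\right) \tag{2.2}$$
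holds for the $k$-th direction, with $D=X_kY_k^{-1}$.

Suppose (2.2) is required for all positive diagonal $D$ and all nonzero solutions of $M\Delta x+N\Delta y=0$. For fixed $\rho<1$, optimizing over $D$ turns it into $\Delta x^T\Delta y\ge-\rho\sum_i|[\Delta x]_i[\Delta y]_i|$. This is the $P_*(\kappa)$ condition of [8], with $1+4\kappa=(1+\rho)/(1-\rho)$. For $\rho=1$ and strict inequality, it says that $\Delta x\ne-D\Delta y$, which is (P). So (P) is the limiting case of the uniform version of (iv).

We now define the example. Let $n\ge11$ and $m=n-6$. Introduce the affine functions of $x$

$$u=[x]_1,\quad a=[x]_2,\quad b=[x]_3,\quad \zeta_0=1+2b-[x]_4,\quad \zeta_j=1-[x]_{4+j}\ \ (1\le j\le m),$$

and let $y=Mx-h$ be given by

$$\begin{aligned}
&[y]_1=1,\qquad [y]_2=1+u,\qquad [y]_3=1-u,\qquad [y]_4=2a-u,\\
&[y]_{5+j}=u+\zeta_j\quad(0\le j\le m),\qquad [y]_n=u-\sum_{j=0}^m\zeta_j .
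\end{aligned} \tag{2.3}$$

The entries of $M$ belong to $\{0,\pm1,\pm2\}$, and $h$ is integral.

**Proposition 2.1** *The LCP (2.3) satisfies (P). For $0<\theta<1$ its central path is*

$$x(\theta)=\Big(\theta,\frac{\theta}{1+\theta},\frac{\theta}{1-\theta},\frac{1+\theta}{1-\theta},1,\dots,1\Big),\qquad
y(\theta)=\Big(1,1+\theta,1-\theta,\frac{\theta(1-\theta)}{1+\theta},\theta,\dots,\theta\Big).$$

*It converges to a strictly complementary solution as $\theta\to0$.*

**Proof:** Each $[y]_i$ depends only on $[x]_1,\dots,[x]_{i-1}$, so $N-MD=-(I+MD)$ is triangular with diagonal entries $-1$. All $\zeta_j$ vanish at $x(\theta)$, and the remaining assertions follow by substitution. $\square$

## 3 Lower Bound

The positive theory has advanced considerably since [16]. Zhang and Tapia [15] showed for linear programming that the parameters can be chosen to give both polynomial complexity and superlinear convergence. When a strictly complementary solution exists, Ye and Anstreicher [14] obtained quadratic convergence for monotone LCPs, and Miao [10] did so for $P_*(\kappa)$ LCPs. The matrices that are $P_*(\kappa)$ for some $\kappa$ are exactly the sufficient matrices [13]. Recent work improves the dependence of the complexity on $\kappa$ [4, 9], which can be exponentially large [3]. On each fixed sufficient problem, these complexity bounds are logarithmic in the accuracy. For $P_0$ problems with bounded level sets, global convergence is treated in [8].

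The nearest negative results are of a different nature. The obstruction of Monteiro and Wright [11] requires the failure of strict complementarity, and it leaves linear convergence intact. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] uses a family of linear programs with increasingly tortuous central paths. Erratic behavior of Newton's method near singular roots is also well known [5]. We know of no earlier bound that grows as a power of the reciprocal accuracy on a fixed $P_0$ LCP and holds for such a general choice of parameters.

**Theorem 3.1** *Let $0<2\theta\le U\le 1/(2n)$. Consider a Newton sequence for (2.3) with $\|x_0-x(\theta)\|_\infty\le\theta^n$ and $\mu_k\le U$ for $0\le k<K$. If $x_K^Ty_K<\theta^2/4$, then*

$$K^7>\Big(\frac{\theta}{52}\Big)^6(6nU)^{4-n}. \tag{3.1}$$

*In particular, for $U=2\theta$ we have $K>c_n\theta^{-(n-10)/7}$, where $c_n=52^{-6/7}(12n)^{(4-n)/7}$.*

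We comment on the hypotheses before giving the proof. The gap at the central point is $n\theta$, so Algorithm 1 satisfies $\mu_k\le2\theta$ unless it lets the gap exceed twice that value. Even if the barrier parameter may rise to $\sqrt\theta$, (3.1) gives $K=\Omega(\theta^{-(n-16)/14})$. The threshold $\theta^2/4$ is of the best possible order, because one step from $x(\theta)$ with $\mu_0=0$ and $\alpha_0=1-2\theta$ already gives gap $O(\theta^2)$.

The idea is as follows. In the coordinates $(u,a,b)$, the central path is a twisted cubic. Two quadratic equations determine it locally, but it also satisfies a third. The variables $\zeta_j$ magnify any violation of the linearized third equation by a factor of about $\theta^{-m}$. To remain feasible, a step must therefore be almost a Newton step for all three equations. Such steps stay on a secant or tangent line of the cubic and cannot advance along the curve.

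Given points $P,P^+$ and a number $\beta$, define a linear operator on polynomials by

$$df=\beta f(P)+\nabla f(P)^T(P^+-P).$$

Unmarked functions are evaluated at $P$. We write $\phi^+=\phi(P^+)$ and $\delta\phi=\phi^+-\phi$. For affine $\phi$,

$$d\phi=\phi^+-(1-\beta)\phi,\qquad d(f\phi)=\phi\,df+f\,\delta\phi. \tag{3.2}$$

For $P=(t,r,s)\in\mathbf R^3$, let

$$q_1=r-t^2,\qquad q_2=s-tr,\qquad q_3=ts-r^2,\qquad g=-q_1 .$$

These polynomials vanish on the curve $(t,t^2,t^3)$. We need two lemmas.

**Lemma 3.1** *Let $0<\gamma\le1$, $K\ge1$ and $P_0,\dots,P_K\in[-1,1]^3$. Write $t_k=t(P_k)$ and $g_k=g(P_k)$, and assume $|g_0|<\gamma^2$. Suppose that for each step from $P_k$ to $P_{k+1}$ there is $\beta\in[0,2]$ with*

$$|dq_i|\le\gamma^6,\qquad i=1,2,3.$$

*Then $g_K=(t_K-c)(t_K-c')$ for some $c,c'\in\mathbf C$ within distance $13K\gamma$ of $t_0$.*

**Proof:** To a real monic quadratic $\pi(T)=T^2-AT+B$ attach the affine functions

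$$f_1=r-At+B,\qquad f_2=s-Ar+Bt.$$

Their common zero set is the secant line through the two points of the curve whose parameters are the roots of $\pi$. Expansion gives

$$f_1=\pi(t)-g,\qquad q_2-Aq_1=f_2-tf_1,\qquad q_3-Bq_1=tf_2-rf_1. \tag{3.3}$$

If $g(P)\neq0$, let $\pi_P$ be the quadratic with $A=q_2/q_1$ and $B=q_3/q_1$. For this choice, (3.3) shows that $f_1=f_2=0$ at $P$. For any $\pi$ and any such $P\in[-1,1]^3$, (3.3) also gives

$$\|\pi_P-\pi\|\le(|f_1(P)|+|f_2(P)|)/|g(P)|, \tag{3.4}$$

where $\|\cdot\|$ is the largest absolute value of a coefficient.

*A single step.* Apply $d$ to the identities $q_3-tq_2+rq_1=0$ and $tq_3-rq_2+sq_1=0$. By (3.2),

$$|q_1\delta r-q_2\delta t|\le3\gamma^6,\qquad |q_1\delta s-q_2\delta r+q_3\delta t|\le3\gamma^6. \tag{3.5}$$

We draw two consequences.

(a) Suppose $|g|\ge\gamma^2$, and take $\pi=\pi_P$. Dividing (3.5) by $|q_1|$ gives $|f_1^+|\le3\gamma^4$ and $|f_2^+|\le3\gamma^4$.

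(b) Suppose $|\delta t|>\gamma$, and take the $\pi$ with $\pi(t)=g$ and $\pi(t^+)=g^+$. Then $f_1=f_1^+=0$, so $A=\delta r/\delta t$ and $|A|\le2/\gamma$. From (3.3) and (3.5), $|f_2|=|q_2-Aq_1|\le3\gamma^5$. Since $d(tf_1)=0$, we also have $|df_2|=|dq_2-A\,dq_1|\le3\gamma^5$. Hence $|f_2^+|\le6\gamma^5$ by (3.2).

In both cases, (3.4) yields

$$\|\pi_{P^+}-\pi\|\le6\gamma^2\qquad\text{if } |g^+|\ge\gamma^2. \tag{3.6}$$

Finally, every step satisfies

$$g^+=(1-\beta)g+(\delta t)^2-dq_1. \tag{3.7}$$

*Several steps.* Call an index $k$ *marked* if $|g_k|<\gamma^2$. Let $k$ be marked, let $l>k$, and suppose no index strictly between them is marked. Put $J=l-k$. We claim that

$$g_l=(t_l-c)(t_l-c')\quad\text{for some } c,c'\in\mathbf C \text{ within } 12J\gamma \text{ of } t_k. \tag{3.8}$$

Let $j$ be the first index in $[k,l)$ with $|t_{j+1}-t_j|>\gamma$, and let $j=l$ if there is none. By (3.7), each step from $k$ up to $j$ increases $|g|$ by at most $2\gamma^2$. Therefore

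$$|t_j-t_k|\le J\gamma,\qquad |g_j|\le3J\gamma^2 .$$

If $j=l$, the numbers $t_l\pm\sqrt{-g_l}$ satisfy (3.8).

Otherwise let $\bar\pi$ be the quadratic of case (b) for step $j$, and write

$$\bar\pi(T)=(T-t_j)^2+\omega(T-t_j)+g_j .$$

Comparing $\bar\pi(t_{j+1})=g_{j+1}$ with (3.7) gives $|\omega|\le(2|g_j|+\gamma^6)/\gamma\le7J\gamma$.

If $l=j+1$, then $g_l=\bar\pi(t_l)$. If $l>j+1$, the indices $j+1,\dots,l-1$ are unmarked. We use (3.6) once in case (b) and then repeatedly in case (a), obtaining $\|\pi_{P_{l-1}}-\bar\pi\|\le6(J-1)\gamma^2$. Case (a) for the last step gives $|g_l-\pi_{P_{l-1}}(t_l)|\le3\gamma^4$. In either event,

$$|g_l-\bar\pi(t_l)|\le12J\gamma^2 .$$

Let $c,c'$ be the roots of $\bar\pi(T)+g_l-\bar\pi(t_l)$. This polynomial has the value $g_l$ at $t_l$. It has the form $(T-t_j)^2+\omega(T-t_j)+\omega'$ with $|\omega'|\le15J\gamma^2$. Its roots therefore lie within $|\omega|+\sqrt{|\omega'|}\le11J\gamma$ of $t_j$. This proves (3.8).

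If $l$ is itself marked, one of $c,c'$ lies within $\gamma$ of $t_l$, so $|t_l-t_k|\le13J\gamma$. Since $0$ is marked, summation gives $|t_k-t_0|\le13k\gamma$ for every marked $k$. To finish, apply (3.8) with $l=K$ and $k$ the last marked index below $K$. $\square$

The second lemma concerns the following polynomials, which vanish on the central path of (2.3):

$$E_1=a(1+u)-u,\qquad E_2=b(1-u)-u,\qquad E_3=2ab+a-b .$$

Let $d_k$ be the operator $d$ for the points $x_k,x_{k+1}$ and the number $\beta=\alpha_k$.

**Lemma 3.2** *Let $K\ge1$, and let $\theta$, $U$, $x_0$ and $\mu_k$ be as in Theorem 3.1. At the iterates $0,\dots,K$ we have $0<u\le U$ and $0<a,b\le2U$. For $k<K$ we have $|\Delta a|,|\Delta b|\le3U$ and*

$$d_kE_1=d_kE_2=0,\qquad |d_kE_3|\le\tfrac83\,UK(6nU)^{m+1}.$$

**Proof:** The bounds on $u,a,b$ hold at $x_0$. The first three complementarity equations in (2.1) read

$$u+\Delta u=\mu_k,\qquad a+\Delta a=\frac{\mu_k-a\Delta u}{1+u},\qquad b+\Delta b=\frac{\mu_k+b\Delta u}{1-u}.$$

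If the bounds hold at $x_k$, then $|\Delta u|\le U$, and the last two expressions lie in $[-U,2U]$ because $U\le1/22$. The bounds on $\Delta a,\Delta b$ follow. The bounds at $x_{k+1}$ follow from $\alpha_k\le1$ and strict feasibility.

Positivity of $[y]_5,\dots,[y]_n$ gives $-u<\zeta_j<(m+1)u$. Consequently

$$|\zeta_j|,\quad |u+\zeta_j|,\quad |\Delta u-\zeta_j|\ \le\ nU\le\tfrac12 . \tag{3.9}$$

Regard $w_i=[x]_i[y]_i$ as a polynomial in $x$. By (2.1), $d_kw_i=\alpha_k\mu_k$, so $d_k(w_i-w_1)=0$ for every $i$. Now

$$w_2-w_1=E_1,\qquad w_3-w_1=E_2,\qquad w_4-w_1=2(E_2+E_3)-\zeta_0[y]_4, \tag{3.10}$$

$$w_{4+j}-w_1=\zeta_{j-1}-\zeta_j(u+\zeta_{j-1})\qquad(1\le j\le m). \tag{3.11}$$

In particular $d_kE_1=d_kE_2=0$. Apply $d_k$ to (3.11), using (3.2) and $\delta\zeta_{j-1}=d_k\zeta_{j-1}-\alpha_k\zeta_{j-1}$. The result is

$$(1-\zeta_j)\,d_k\zeta_{j-1}=(u+\zeta_{j-1})\,d_k\zeta_j+\alpha_k\zeta_j(\Delta u-\zeta_{j-1}).$$

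By (3.9),

$$|d_k\zeta_{j-1}|\le2nU\big(|d_k\zeta_j|+\alpha_k|\zeta_j(x_k)|\big). \tag{3.12}$$

Put $B_j=\frac13K(6nU)^{m-j+1}$. We show, for $j=m,m-1,\dots,0$, that

$$|d_k\zeta_j|\le(\alpha_k+1/K)B_j\quad(k<K),\qquad |\zeta_j(x_k)|\le2B_j\quad(k\le K). \tag{3.13}$$

For each $j$, the first inequality implies the second. Indeed, $|\zeta_j(x_0)|\le3\theta^n\le B_j$ and $\zeta_j(x_{k+1})=(1-\alpha_k)\zeta_j(x_k)+d_k\zeta_j$. Induction on $k$ then gives $|\zeta_j(x_k)|\le(1+k/K)B_j$.

For $j=m$, the first inequality follows from (3.2) and (3.9), which give $|d_k\zeta_m|\le2nU=B_m/K$. If (3.13) holds for $j\geq1$, then (3.12) gives the first inequality for $j-1$, since $B_{j-1}=6nUB_j$. This proves (3.13).

The last identity in (3.10) now yields

$$2\,d_kE_3=[y]_4\,d_k\zeta_0+\zeta_0\,\delta[y]_4 .$$

Here $0<[y]_4\le4U$ at both iterates, and $|d_k\zeta_0|,|\zeta_0|\le2B_0$. Hence $|d_kE_3|\le8UB_0$. $\square$

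**Proof of Theorem 3.1:** The initial gap is at least $[x_0]_1\ge\theta/2$, so $K\ge1$. Define

$$v_0=1+\frac{b-a}2,\qquad v_1=\frac{a+b}2,\qquad v_2=\frac{b-a}2,\qquad v_3=\frac{a+b}2-u,$$

and let $P_k$ be the value of $(v_1,v_2,v_3)/v_0$ at $x_k$. Lemma 3.2 gives $|v_0-1|\le U$ and $P_k\in[-1,1]^3$. This change of coordinates sends $x(\theta)$ to $(\theta,\theta^2,\theta^3)$.

The homogeneous forms of $q_1,q_2,q_3$ satisfy

$$\begin{aligned}
Q_1&=v_0v_2-v_1^2=-\tfrac12E_3,\\
Q_2&=v_0v_3-v_1v_2=\tfrac12(E_1+E_2),\\
Q_3&=v_1v_3-v_2^2=\tfrac12(E_2-E_1+E_3).
\end{aligned}$$

Fix $k<K$. Let $v,v^+$ be the values of $(v_0,\dots,v_3)$ at $x_k,x_{k+1}$, and set

$$\beta=2-(2-\alpha_k)v_0/v_0^+ .$$

Clearly $\beta\le2$. Also $\beta\ge0$, because $2|v_0^+-v_0|\le6U\alpha_k\le\alpha_kv_0$. Writing $Q_i(\cdot,\cdot)$ for the associated symmetric bilinear form, we have

$$d_kQ_i=2Q_i(v,v^+)-(2-\alpha_k)Q_i(v,v)=v_0v_0^+\big(\beta q_i(P_k)+\nabla q_i(P_k)^T(P_{k+1}-P_k)\big).$$

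By Lemma 3.2, the expression in parentheses is at most

$$\frac{4UK(6nU)^{m+1}}{3(1-U)^2}\le K(6nU)^{n-4}$$

in absolute value. Define $\gamma>0$ by $\gamma^6=K(6nU)^{n-4}$.

Suppose that (3.1) fails. Then $K\gamma\le\theta/52$, and in particular $\gamma\le1$. The functions $E_3$ and $v_1-\theta v_0$ vanish at $x(\theta)$. At $x_0$ their absolute values are at most $3\theta^n$ and $(1+\theta)\theta^n$, respectively. Thus

$$|g_0|\le2\theta^n<(12n\theta)^{(n-4)/3}\le\gamma^2,\qquad |t_0-\theta|\le2\theta^n\le\theta/4 .$$

Lemma 3.1 provides $c,c'$ within $\theta/2$ of $\theta$ such that $P_K=(t,r,s)$ satisfies $r=(c+c')t-cc'$. Since $a,b>0$, we have $|r|\le t$. Therefore

$$\theta^2/4\le|cc'|\le(1+3\theta)t .$$

On the other hand,

$$x_K^Ty_K\ge a(1+u)+b(1-u)\ge2(1-U)^2t\ge(1+3\theta)t .$$

It follows that $x_K^Ty_K\ge\theta^2/4$, contrary to hypothesis. $\square$

The three quadrics through the twisted cubic, the two identities among them, and the description of its secant lines are classical; see [6]. What Lemma 3.1 adds is that approximate Newton steps nearly preserve the secant, with errors that accumulate only linearly in the number of steps.

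## 4 Attainable Rates

We return to the general problem (1.1) and write $z=(x,y)$. Throughout this section we assume (P), and we assume that the central path $z(\theta)$ exists and is bounded on an interval $(0,\bar\theta]$.

Some standard facts will be used; compare [7, 8]. Since $F$ is quadratic, $F(z)-F(z')=F'(\frac{z+z'}2)(z-z')$. Thus (P) makes $z(\theta)$ unique, and the implicit function theorem makes it smooth. The path is bounded and semialgebraic, so it has a convergent Puiseux expansion [2]. That is, for small $\theta>0$,

$$z(\theta)=\varphi(\theta^{1/\nu}), \tag{4.1}$$

where $\nu$ is a positive integer and $\varphi$ is real analytic near $0$.

**Theorem 4.1** *Under these assumptions, there is a constant $C$ with the following property. For all $\theta_0\in(0,\bar\theta]$ and $\varepsilon\in(0,1)$, Algorithm 1 started at $z(\theta_0)$ can reach a gap of at most $\varepsilon$ within $C\varepsilon^{-n}$ iterations, using decreasing barrier parameters $\mu_k<\theta_0$.*

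**Proof:** By (4.1), the logarithmic derivative of each coordinate of $z(\theta)$ with respect to $\log\theta$ is bounded. Hence there is $\Lambda\ge1$ such that

$$\big|[z((1-\beta)\theta)]_i/[z(\theta)]_i-1\big|\le\Lambda\beta\qquad(0\le\beta\le\tfrac12).$$

Because the path is bounded and $XYe=\theta e$, each coordinate is at least a fixed positive multiple of $\theta$.

Expansion by columns gives

$$\det(NY-MX)=\sum_{I\subseteq\{1,\dots,n\}}c_I\prod_{i\in I}[x]_i\prod_{i\notin I}[y]_i .$$

By (P), this polynomial has a constant nonzero sign on the positive orthant. Each $c_I$ is its value at a point of the closed orthant, so all nonzero $c_I$ have that sign. If $z$ is componentwise within a factor 2 of $z(\theta)$, the determinant is therefore $\Omega(\theta^n)$ in absolute value. By Cramer's rule there is a constant $\Gamma$ such that, at such points,

$$MXp+NYq=0\quad\Longrightarrow\quad\|(p,q)\|_\infty\le\Gamma\theta^{-n}\|p+q\|_\infty. \tag{4.2}$$

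For a small constant $c>0$, set

$$\beta_k=c\theta_k^n\le\tfrac12,\qquad \mu_k=\theta_{k+1}=(1-\beta_k)\theta_k,\qquad \tau_k=\tfrac12 .$$

We show by induction that $|[z_k]_i/[z(\theta_k)]_i-1|\le\beta_k/4$ for all $i$. This estimate gives $x_k^Ty_k/n\ge(1-\beta_k/4)^2\theta_k>\mu_k$, so the corresponding $\sigma_k$ lies in $(0,1)$.

Let $(p,q)=(X_k^{-1}\Delta x_k,Y_k^{-1}\Delta y_k)$, and let $(\bar p,\bar q)$ be $z(\theta_{k+1})-z_k$ scaled in the same way. Then $\|(\bar p,\bar q)\|_\infty\le2\Lambda\beta_k$. Comparing (2.1) with the equations defining $z(\theta_{k+1})$ gives

$$[p-\bar p]_i+[q-\bar q]_i=[\bar p]_i[\bar q]_i .$$

By (4.2), $\|(p-\bar p,q-\bar q)\|_\infty\le4c\Gamma\Lambda^2\beta_k$. If $c$ is small enough, both $(p,q)$ and $(\bar p,\bar q)$ have norm at most $\frac12$, and so $\alpha_k=1$. The new relative error is at most $8c\Gamma\Lambda^2\beta_k$. For small $c$ this is at most $\beta_{k+1}/4$, because $\beta_{k+1}\ge2^{-n}\beta_k$. The induction is complete.

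Finally, $\theta_{k+1}^{-n}\ge\theta_k^{-n}+c$, so $x_k^Ty_k\le2n\theta_k\le2n(ck)^{-1/n}$. $\square$

**Corollary 4.1** *For the LCP (2.3), consider the least number of iterations of Algorithm 1 that lead from $z(\theta)$ to a gap of at most $\varepsilon$, subject to $\mu_k\le2\theta$. Let $T(\varepsilon)$ be its maximum over $0<\theta\le1/(4n)$. As $\varepsilon\to0$,*

$$T(\varepsilon)=\Omega(\varepsilon^{-(n-10)/14})\qquad\text{and}\qquad T(\varepsilon)=O(\varepsilon^{-n}).$$

**Proof:** Use Theorem 3.1 with $\theta=3\sqrt\varepsilon$ and $U=2\theta$, together with Theorem 4.1. $\square$

Secant lines trap the iterates in Section 3, but a secant through the solution leads directly to it. We obtain such a line by continuing the central path to negative $\theta$. For sufficient problems with a strictly complementary solution, the path is analytic at $\theta=0$ by a result of Stoer and Wechs [12]. Under (P), a parity argument is enough for our purpose.

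**Theorem 4.2** *Assume (P), and suppose that the central path converges to a strictly complementary solution $z_*$. Arbitrarily close to $z_*$ there are strictly feasible points from which Algorithm 1, with suitable parameters, satisfies (i)–(iv) and converges to $z_*$ Q-quadratically.*

**Proof:** Take $\nu$ minimal in (4.1). For all real $t$ near $0$, the point $\varphi(t)$ satisfies the linear equations and $XYe=t^\nu e$. In each complementary pair, the coordinate that is positive at $z_*$ remains positive. If $\nu$ were even, $\varphi(-t)$ would thus be a central point for small $t>0$. Uniqueness would give $\varphi(-t)=\varphi(t)$, and $\nu$ could be halved. Hence $\nu$ is odd.

Fix a small $t>0$, and put $\hat z=\varphi(-t)$ and $\omega=t^\nu$. All complementarity products at $\hat z$ equal $-\omega$. The coordinates that vanish at $z_*$ are therefore negative at $\hat z$. It follows that

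$$z^\lambda=z_*+\lambda(z_*-\hat z)$$

is strictly feasible for small $\lambda>0$. Its vector of products is

$$w(\lambda)=\lambda(1+\lambda)\bar w-\omega\lambda^2e,\qquad \bar w=-(X_*\hat y+Y_*\hat x)>0 .$$

For $\Delta\lambda=-\lambda(1+\lambda)/(1+2\lambda)$ we find

$$w(\lambda)+w'(\lambda)\Delta\lambda=\frac{\omega\lambda^2}{1+2\lambda}\,e .$$

Thus $\Delta\lambda\,(z_*-\hat z)$ is the unique solution of (2.1) at $z^\lambda$ for the barrier parameter $\omega\lambda^2/(1+2\lambda)$.

Start at $z^{\lambda_0}$ with $\lambda_0$ small, and choose

$$\mu_k=\frac{\omega\lambda_k^2}{1+2\lambda_k},\qquad \tau_k=\frac{1+\lambda_k}{1+2\lambda_k}.$$

The gap has exact order $\lambda_k$, so $\sigma_k=O(\lambda_k)$ is admissible. A full step decreases the vanishing coordinates by the fraction $\tau_k$ and changes the others by a fraction $O(\lambda_k)$. Hence $\alpha_k=1$ and

$$z_{k+1}=z^{\lambda_{k+1}},\qquad \lambda_{k+1}=\frac{\lambda_k^2}{1+2\lambda_k}.$$

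This proves Q-quadratic convergence, (i) and (iii). Since $w(\lambda_k)/\lambda_k\to\bar w>0$, (ii) holds. In (2.2) the left side is $O(\lambda_k^2)$, while the expression in parentheses is $\Omega(\lambda_k)$. Therefore (iv) holds with $\rho=\frac12$. $\square$

## 5 Concluding Remarks

Theorem 3.1 does not contradict the conditional theorem of [16]. By Theorem 4.2, the hypotheses of that theorem can be met even on our example. What cannot be extended from sufficient problems to the class (P) is a guarantee of rapid progress from well-centered points near the solution. Within the parameter range of Theorem 3.1, there is not even an iteration bound polylogarithmic in $1/\varepsilon$ that holds uniformly over central starting points, whatever problem-dependent constants are allowed.

The lower bound has three limitations. It concerns feasible Newton steps with a scalar barrier parameter; the example itself is easy to solve by other means. The starting point in Corollary 4.1 depends on $\varepsilon$, and we make no claim about the eventual rate from a fixed start. Finally, the solution set of (2.3) is unbounded, although its central path is bounded near the solution. This is permitted in [16], but not under the bounded level set assumption of [8].

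It remains open whether a comparable lower bound holds with bounded level sets, and where the exact exponent lies between $(n-10)/14$ and $n$.
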